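# The Gap Between the Gaussian RKHS and Neural Networks: A Sharp Condition on the Centers and Bounds at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Parhi, and Belkin showed that the shallow ReLU network cost of the partial sums of a Gaussian kernel machine diverges when its coefficients are not absolutely summable. Their proof requires an odd dimension and centers that are widely spaced along every direction in a cone. We determine exactly when this conclusion holds for uniformly separated centers, in every dimension and at every spacing. It holds if and only if every finite set of centers casts an average shadow of length proportional to its cardinality. In that case the cost of the infinite machine itself is comparable to the $\ell_1$-norm of its coefficients. We also show that every infinite separated set of centers carries a function in the Gaussian RKHS that no sequence of networks of bounded path norm can represent, whatever their depths. For arbitrary separated centers in $\mathbb R^d$, the cost at every depth dominates the $\ell_d$-norm of the coefficients, and the exponent $d$ is optimal.

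## 1 Introduction

Kernel methods and neural networks both fit data by favoring functions of small norm. For a kernel method, this is the norm of a reproducing kernel Hilbert space (RKHS). For a single-hidden-layer ReLU network with weight decay, it is the second-order Radon total variation $\mathcal R\mathrm{TV}^2$, which is finite on the space $\mathcal R\mathrm{BV}^2$ (Ongie et al., 2020; Parhi and Nowak, 2021).

On a ball, the Gaussian RKHS $\mathcal H$ is contained in $\mathcal R\mathrm{BV}^2$. Kumar, Parhi, and Belkin (2025) found different behavior on $\mathbb R^d$ by studying machines
$$f_\alpha=\sum_{i\ge1}\alpha_i\,k(x_i,\cdot).$$
They take $d$ odd and assume that the projections of the centers onto each direction in a spherical cap are sufficiently far apart. Their main theorem says that if $\alpha\notin\ell_1$, then $\mathcal R\mathrm{TV}^2$ of the partial sums tends to infinity. Since $\mathcal R\mathrm{TV}^2$ is only lower semicontinuous, this does not by itself determine the cost of the limit. It also raises a geometric question.

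> *For exactly which centers do non-summable coefficients force an infinite network cost?*

Their concluding section poses a second question.

> *Does the gap survive when the networks are deep?*

We answer both for uniformly separated centers, measuring deep networks by their path norm.

- **An exact criterion (Theorem 4).** We define a projection density $\kappa(X)$ of the center set $X$. If $\kappa(X)>0$, then $\mathcal R\mathrm{TV}^2(f_\alpha)\asymp\|\alpha\|_1$ for finite and infinite machines. If $\kappa(X)=0$, then some $\alpha\in\ell_2\setminus\ell_1$ gives a machine of finite cost whose partial sums have bounded cost. The theorem of Kumar et al. is a special case of the first alternative.
- **A gap at every depth (Theorem 6).** Every infinite separated set carries a machine in $\mathcal H$ of infinite cost at unrestricted depth. The $\ell_1$ bound holds at all depths for centers near a curve of finite turn, and an $\ell_d$ bound holds for all separated centers.
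- **Optimality (Theorem 7).** The exponent $d$ cannot be lowered at any depth. With two hidden layers, it cannot be lowered even under the cone condition of Kumar et al.

The idea behind the first result is to replace the Gaussians by much narrower bumps through a deconvolution. Bounded overlap among the wide projections then becomes small overlap among the narrow ones, which rules out cancellation. For the second result, we turn a network representation into a Lipschitz convex function whose Hessian near $x_i$ is at least a multiple of $|\alpha_i|I$.

## 2 Related Work

**Kernel Machines and Shallow Networks.** The closest work is Kumar et al. (2025). We keep their strategy of finding disjoint windows in the Radon domain on each of which one center dominates. Their hypothesis supplies the windows directly. Here the windows must be constructed, and they depend on the direction and the coefficients. We rely on Ongie et al. (2020) for the identification of $\mathcal R\mathrm{TV}^2$ with network cost. That paper also separates depths two and three using a piecewise linear function.

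**Function Spaces of Deep Networks.** The path norm is due to Neyshabur et al. (2015); see Ongie and Parhi (2026) for deep weight-decay costs. Nakhleh and Nowak (2026) prove that depth enlarges univariate path-norm balls by at most a constant, which controls deep networks along lines. A deep gap for collinear centers can be obtained from that principle. Our bounds concern general centers and individual coefficients.

That the path norm controls a difference-of-convex decomposition is due to Siahkamari et al. (2020). Our $\ell_d$ bound combines this with Alexandrov's classical argument on the volume of a gradient image (Gilbarg and Trudinger, 2001, §9.1). The construction in Theorem 7 uses periodic folding, in the spirit of Telgarsky (2016).

**Projections and Favard Length.** The mean length of the projections of a planar set is its Favard length. Example 2 is the energy argument of Mattila (1990). Passing from large projections to bounded multiplicity is a familiar step in this subject (see Dąbrowski, 2024). The form of our criterion, a proportionality condition on all finite subsets, resembles the characterization of Sidon sets by Pisier (1983).

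## 3 Problem Setup and Preliminaries

We write $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$. Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $\iint$ denote integration against $dt\,d\sigma(\theta)$ on $\mathbb R\times\mathbb S^{d-1}$. We use two weights:
$$w(s)=(1+s^2)^{-1}\quad(s\in\mathbb R),\qquad \omega(x)=(1+\|x\|^2)^{-(d+2)/2}\quad(x\in\mathbb R^d).$$
Since $|w'|\le w$,
$$w(s)\le2w(s')\quad\text{whenever }|s-s'|\le\tfrac12.\tag{1}$$

### 3.1 Gaussian Kernel Machines

Fix $d\ge1$ and a positive definite matrix $\mathbf M$, into which the bandwidth is absorbed. Put $g(x)=\exp(-x^{\mathsf T}\mathbf Mx/2)$ and $k(x,y)=g(x-y)$. The RKHS norm is given by $\|f\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat f|^2/\hat g$.

Throughout, $X=\{x_1,x_2,\dots\}$ is an infinite **$\delta$-separated** set: $\|x_i-x_j\|\ge\delta$ for $i\ne j$, where $\delta>0$ is arbitrary. Constants $c,C>0$ depend only on $d,\mathbf M,\delta$ unless indicated otherwise.

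Volume comparison gives $\sup_x\sum_i\omega(x-x_i)\le C$. Hence, for bounded $\alpha$, the series $f_\alpha=\sum_i\alpha_ig(\cdot-x_i)$ and all its derivatives converge locally uniformly to bounded functions. Schur's test gives $\|f_\alpha\|_{\mathcal H}\le C\|\alpha\|_2$. Any such series that converges in $\mathcal H$ has bounded coefficients. We write $f_{\alpha,n}$ for the $n$th partial sum.

### 3.2 Separated Sets and Their Shadows

**Definition 1 (Projection density).** For a finite set $Y\subset\mathbb R^d$, let
$$\mathrm{Fav}(Y)=\int_{\mathbb S^{d-1}}\Big|\bigcup_{y\in Y}\big[\theta\cdot y-\tfrac12,\ \theta\cdot y+\tfrac12\big]\Big|\,d\sigma(\theta).$$
The projection density of $X$ is
$$\kappa(X)=\inf\{\mathrm{Fav}(Y)/\#Y:\ Y\subset X\text{ finite and nonempty}\}.$$

The functional $\mathrm{Fav}$ is monotone, and $1\le\mathrm{Fav}(Y)\le\#Y$ for nonempty $Y$.

**Definition 2 (Kumar et al., 2025).** Let $\beta$ be a unit vector and $0<\eta<1$. A set is $(\beta,\delta,\eta)$-separated if $|\theta\cdot(x-y)|\ge\delta$ for all distinct points $x,y$ of the set and all unit vectors $\theta$ with $\theta\cdot\beta\ge\eta$.

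**Example 1.** A $(\beta,\delta,\eta)$-separated set has $\kappa\ge\min(\delta,1)\,\sigma\{\theta:\theta\cdot\beta\ge\eta\}>0$. Pigeonholing gives $\kappa(X_1\cup\dots\cup X_m)\ge m^{-1}\min_j\kappa(X_j)$. So finite unions of such sets, with unrelated cones, also have positive density.

**Example 2.** Suppose $\sup_i\sum_{j\ne i}\|x_i-x_j\|^{-1}<\infty$. This holds, for instance, if $\|x_i\|=i^2$ and the directions are arbitrary. Cauchy–Schwarz and the bound $\sigma\{|\theta\cdot v|\le1\}\le C/\|v\|$ give
$$(\#Y)^2\le\mathrm{Fav}(Y)\sum_{x,y\in Y}\sigma\{|\theta\cdot(x-y)|\le1\}\le C_X\,\mathrm{Fav}(Y)\,\#Y.$$
Hence $\kappa(X)>0$.

**Example 3.** Let $Y_n=\{\sum_{j=0}^{n-1}4^j\epsilon_j:\epsilon_j\in\{0,1\}^2\}$ and $X=\bigcup_nY_n$. The map $x\mapsto x\cdot(1,2)$ sends $X$ injectively into $\mathbb Z$, so $X$ is separated along one direction. However, $3\cdot4^{-n}Y_n$ lies in the four-corner Cantor set. Almost every projection of that compact set is null, by Besicovitch's theorem (see Nazarov et al., 2011). Dominated convergence gives $4^{-n}\mathrm{Fav}(Y_n)\to0$, so $\kappa(X)=0$.

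### 3.3 Network Costs and the Radon Total Variation

Let $\mathcal P_1=\{x\mapsto u\cdot x+b:\|u\|\le1,\ b\in\mathbb R\}$. Let $\mathcal P_{L+1}$ consist of the finite sums
$$b+\sum_ja_j\,\phi_j\circ h_j,\qquad b\in\mathbb R,\quad \sum_j|a_j|\le1,\quad h_j\in\mathcal P_L,\quad \phi_j\in\{\mathrm{ReLU},\mathrm{id}\}.$$
Put $\mathcal P_\infty=\bigcup_L\mathcal P_L$. These classes are convex, symmetric and increasing in $L$, and their members are 1-Lipschitz.

**Definition 3 (Cost).** For $2\le L\le\infty$, let $\mathcal N_L(f)$ be the infimum of the $K>0$ for which $f$ is a pointwise limit of functions $Kh_m+A_m$, with $h_m\in\mathcal P_L$ and $A_m$ affine. Set $\mathcal N_L(f)=\infty$ if there is no such $K$.

This is the path-norm cost, with skip connections and with no charge for widths or biases. A feedforward ReLU network with weight matrices $W_1,\dots,W_L$ has cost at most $\prod_l\|W_l\|_F$. So $\mathcal N_\infty(f)=\infty$ also excludes representations of bounded weight decay at any fixed depth.

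In Definition 3 we may assume $h_m(0)=0$. Then $(A_m)$ is bounded at every point, so the approximants are equi-Lipschitz. They therefore converge locally uniformly and share a linear growth bound. It follows that $\mathcal N_L$ is a translation-invariant seminorm, possibly infinite. By a diagonal argument, it is lower semicontinuous under locally uniform convergence.

We use two facts from Ongie et al. (2020, Theorem 1, and Proposition 1 with its footnote for even $d$). First, $\mathcal R\mathrm{TV}^2=\mathcal N_2$. Second, for Schwartz $f$ this seminorm is a dimensional constant times the $L_1$-norm of $(-\partial_t^2)^{(d+1)/2}\mathcal Rf$, where $\mathcal R$ is the Radon transform. By the Fourier slice theorem, the second fact reads
$$\mathcal R\mathrm{TV}^2(f)=c_d\iint|F_f|,\qquad F_f(\theta,t)=\int_{\mathbb R}|r|^{d+1}\hat f(r\theta)e^{\mathrm irt}\,dr.\tag{2}$$
Two integrations by parts give $|F_f(\theta,t)|\le C_fw(t)$, where $C_f$ is bounded by a Schwartz seminorm of $f$. Thus $\mathcal R\mathrm{TV}^2$ is continuous on the Schwartz space. The triangle inequality and lower semicontinuity give
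$$\mathcal N_\infty(f_\alpha)\le\mathcal N_L(f_\alpha)\le\mathcal R\mathrm{TV}^2(f_\alpha)\le C\|\alpha\|_1.\tag{3}$$

## 4 $\mathcal R\mathrm{TV}^2$ of a Kernel Machine in Any Dimension

This section bounds $\mathcal R\mathrm{TV}^2(f_\alpha)$ from both sides in terms of projections of the centers. Fix a real Schwartz function $\chi$ on $\mathbb R^d$ such that $\chi(0)=1$ and $\hat\chi$ is supported in the unit ball. The lower bound applies directly to infinite machines and lets us choose the projected bump.

**Lemma 1.** *Let $\psi$ be a real Schwartz function on $\mathbb R$ whose Fourier transform is supported in $\{2\le|r|\le\Lambda\}$ for some $\Lambda<\infty$. There is $C_\psi$ such that, for all bounded $\alpha$ and all $R\ge1$,*
$$\iint\Big|\sum_i\alpha_i\,\chi(x_i/R)\,\psi(t-\theta\cdot x_i)\Big|\le C_\psi\,\mathcal R\mathrm{TV}^2(f_\alpha).$$

**Proof.** Put $\varphi_{\theta,t}(x)=\chi(x/R)\psi(t-\theta\cdot x)$. This is a Schwartz function with Fourier transform supported in
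$$\{r\theta+\xi:\ 2\le|r|\le\Lambda,\ \|\xi\|\le1/R\}.\tag{4}$$
This set lies in the annulus with radii $1$ and $\Lambda+1$. Choose a real even $\zeta\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equal to $1$ on that annulus, and define an even Schwartz function $q$ by $\hat q=\zeta/\hat g$. For continuous $h$ of at most linear growth, set
$$Th(\theta,t)=\int(q*h)\,\varphi_{\theta,t}\,dx=\int h\,(q*\varphi_{\theta,t})\,dx.$$
Since $g*q*\varphi_{\theta,t}=\varphi_{\theta,t}$, the sum in the lemma equals $Tf_\alpha(\theta,t)$. Since $\hat q$ vanishes near $0$, the operator $T$ annihilates affine functions.

Consider one neuron $h(x)=(\theta'\cdot x-b)_+$ with $\|\theta'\|=1$. Then $(q*h)(x)=p(\theta'\cdot x-b)$, where $\hat p(r)=-\hat q(r\theta')/r^2$. In particular, $\|p\|_1$ is bounded uniformly in $\theta'$. The integral of $|\chi(\cdot/R)|$ over any hyperplane is at most $CR^{d-1}$. So for every $\theta$,
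$$\int|Th(\theta,t)|\,dt\le\|\psi\|_1\int|\chi(x/R)|\,|p(\theta'\cdot x-b)|\,dx\le C_\psi R^{d-1}.$$
The Fourier transform of $h$ is supported on the line $\mathbb R\theta'$. By (4), $Th(\theta,\cdot)=0$ unless $\operatorname{dist}(\theta,\mathbb R\theta')\le1/R$. These directions have measure at most $CR^{1-d}$. Therefore $\iint|Th|\le C_\psi$, and the same bound follows for every $h\in\mathcal P_2$.

Finally, let $K>\mathcal N_2(f_\alpha)$ and take approximants $Kh_m+A_m$. Dominated convergence gives $KTh_m\to Tf_\alpha$ pointwise. Fatou's lemma then gives $\iint|Tf_\alpha|\le C_\psi K$. ∎

The upper bound shows that a set with a small shadow is cheap for all choices of signs.

**Lemma 2.** *Let $Y\subset X$ have $n\ge1$ points. If $\alpha$ is supported on $Y$ and $\|\alpha\|_\infty\le1$, then*
$$\mathcal R\mathrm{TV}^2(f_\alpha)\le C\,n^{2/3}\,\mathrm{Fav}(Y)^{1/3}.$$

**Proof.** Write $F=F_{f_\alpha}$. Plancherel's theorem and polar coordinates give
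$$\iint|F|^2=C\int\|\xi\|^{d+3}|\hat f_\alpha(\xi)|^2d\xi\le C\|f_\alpha\|_{\mathcal H}^2\le Cn.$$
For $\lambda\ge1$, let $E=\{(\theta,t):\min_{y\in Y}|t-\theta\cdot y|\le\lambda/2\}$. A finite union of intervals of length $\lambda$ has length $\lambda+\sum\min(\lambda,\text{gap})$, where the sum is over gaps between consecutive midpoints. Hence $E$ has measure at most $\lambda\,\mathrm{Fav}(Y)$.

Apply Cauchy–Schwarz on $E$, and use $|F(\theta,t)|\le C\sum_{y\in Y}w(t-\theta\cdot y)$ off $E$. This gives
$$\iint|F|\le C\sqrt{\lambda\,\mathrm{Fav}(Y)\,n}+Cn/\lambda.$$
Take $\lambda=(n/\mathrm{Fav}(Y))^{1/3}$ and use (2). ∎

## 5 The Centers That Force $\mathcal R\mathrm{TV}^2$ to Diverge

We need one geometric estimate, proved in Appendix A. On the directions where wide bumps overlap boundedly, narrow bumps overlap very little on average.

**Lemma 3.** *Let $(v_j)$ be a countable family in $\mathbb R^d$ with $\|v_j\|\ge\delta$. Let $b_j\ge0$ and $A>0$, and put $\Theta=\{\theta\in\mathbb S^{d-1}:\sum_jb_jw(\theta\cdot v_j)\le A\}$. For $0<\varepsilon\le1$,*
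$$\int_\Theta\sum_jb_j\,w(\theta\cdot v_j/\varepsilon)\,d\sigma(\theta)\le CA\,\varepsilon^{2/3}.$$

We can now state the main theorem.

**Theorem 4 (Exact criterion for diverging $\mathcal R\mathrm{TV}^2$).** *Let $d\ge1$ and $\delta>0$, and let $X\subset\mathbb R^d$ be an infinite $\delta$-separated set.*

*(a) If $\kappa(X)>0$, there is $c=c(d,\mathbf M,\delta,\kappa(X))>0$ such that every bounded $\alpha$ satisfies*
$$c\|\alpha\|_1\le\mathcal R\mathrm{TV}^2(f_\alpha)\le C\|\alpha\|_1.$$
*In particular, $\mathcal R\mathrm{TV}^2(f_{\alpha,n})\asymp\sum_{i\le n}|\alpha_i|$, and $f_\alpha\in\mathcal H\setminus\mathcal R\mathrm{BV}^2(\mathbb R^d)$ for every $\alpha\in\ell_2\setminus\ell_1$.*

*(b) If $\kappa(X)=0$, there is a nonnegative $\alpha\in\ell_2\setminus\ell_1$ such that $\sup_n\mathcal R\mathrm{TV}^2(f_{\alpha,n})<\infty$ and $f_\alpha\in\mathcal H\cap\mathcal R\mathrm{BV}^2(\mathbb R^d)$.*

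**Proof of (a).** The upper bound is (3). Write $\kappa=\kappa(X)$. Fix a Schwartz function $\psi_0$ with $\psi_0(0)=1$ whose Fourier transform is even, nonnegative and supported in $\{1\le|r|\le2\}$. Then $\psi_0\ge\cos1>\frac12$ on $[-\frac12,\frac12]$, and $|\psi_0|\le Bw$ for some $B\ge1$.

We claim that there is $\varepsilon=\varepsilon(d,\delta,\kappa)\in(0,\frac12]$ such that
$$\iint\Big|\sum_ia_i\,\psi_0\Big(\frac{t-\theta\cdot x_i}{\varepsilon}\Big)\Big|\ge\frac{\varepsilon\kappa}{16}\|a\|_1\qquad\text{for all }a\in\ell_1.\tag{5}$$
In proving this, we assume $a\neq0$ and discard the indices with $a_i=0$.

*Step 1: bounded overlap.* Define
$$m(\theta,t)=\max\{|a_i|:|t-\theta\cdot x_i|\le\tfrac12\},\qquad W(\theta,t)=\sum_j|a_j|\,w(t-\theta\cdot x_j),$$
with $\max\emptyset=0$. Then $\iint W=\pi\|a\|_1$, and the layer-cake formula gives
$$\iint m=\int_0^\infty\mathrm{Fav}(\{x_i:|a_i|>s\})\,ds\ge\kappa\|a\|_1.$$
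Let $G=\{W\le2\pi m/\kappa\}$. The integral of $m$ off $G$ is at most $\kappa\|a\|_1/2$, so its integral over $G$ is at least $\kappa\|a\|_1/2$.

Suppose $(\theta,t)\in G$ and the maximum defining $m$ is attained at $i$. By (1), $W(\theta,\theta\cdot x_i)\le4\pi|a_i|/\kappa$. Thus $\theta$ belongs to
$$\Theta_i=\Big\{\theta:\sum_{j\ne i}|a_j|\,w(\theta\cdot(x_i-x_j))\le4\pi|a_i|/\kappa\Big\}.$$
Hence $m\mathbf 1_G\le\sum_i|a_i|\mathbf 1_{\Theta_i}(\theta)\mathbf 1\{|t-\theta\cdot x_i|\le\frac12\}$. Integrating gives
$$\sum_i|a_i|\,\sigma(\Theta_i)\ge\kappa\|a\|_1/2.$$

*Step 2: small overlap.* Put
$$\Theta_i'=\Big\{\theta:\sum_{j\ne i}|a_j|\,w\big(\theta\cdot(x_i-x_j)/\varepsilon\big)\le\frac{|a_i|}{8B}\Big\}.$$
Lemma 3 and Markov's inequality give $\sigma(\Theta_i\setminus\Theta_i')\le CB\varepsilon^{2/3}/\kappa$. Choose $\varepsilon\le\frac12$ so that this is at most $\kappa/4$. Then
$$\sum_i|a_i|\,\sigma(\Theta_i')\ge\kappa\|a\|_1/4.\tag{6}$$

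*Step 3: disjoint windows.* Fix $\theta$. For each $i$ with $\theta\in\Theta_i'$, let $J_i=\{t:|t-\theta\cdot x_i|\le\varepsilon/2\}$. These windows are disjoint. Indeed, if $J_i$ met another window $J_j$ with $|a_j|\ge|a_i|$, the $j$th term in the definition of $\Theta_i'$ would already be at least $|a_i|/2$.

On $J_i$, the $i$th term in (5) has modulus at least $|a_i|/2$. By (1), the other terms total at most $2B\cdot|a_i|/(8B)=|a_i|/4$ in modulus. The $t$-integral in (5) is therefore at least $\frac\varepsilon4\sum_i|a_i|\mathbf 1_{\Theta_i'}(\theta)$. Integrating in $\theta$ and using (6) proves (5).

*Step 4: the infinite machine.* Apply (5) to the summable sequence $a_i=\alpha_i\chi(x_i/R)$, and apply Lemma 1 with $\psi=\psi_0(\cdot/\varepsilon)$. We obtain
$$\frac{\varepsilon\kappa}{16}\sum_i|\alpha_i|\,|\chi(x_i/R)|\le C_\psi\,\mathcal R\mathrm{TV}^2(f_\alpha).$$
Let $R\to\infty$ and use Fatou's lemma.

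**Proof of (b).** Since $\mathrm{Fav}\ge1$, any sequence of sets with $\mathrm{Fav}(Y)/\#Y\to0$ has $\#Y\to\infty$. So deleting finitely many points from $X$ leaves its density equal to $0$. We can therefore choose disjoint nonempty finite sets $Y_1,Y_2,\ldots\subset X$ with $\mathrm{Fav}(Y_j)\le8^{-j}\#Y_j$.

Put $\alpha_i=1/\#Y_j$ if $x_i\in Y_j$, and $\alpha_i=0$ at the remaining centers. Then $\|\alpha\|_1=\infty$, while $\|\alpha\|_2^2=\sum_j1/\#Y_j\le\sum_j8^{-j}$. By Lemma 2, the terms of any partial sum that come from $Y_j$ together cost at most $C2^{-j}$. Hence $\mathcal R\mathrm{TV}^2(f_{\alpha,n})\le C$ for all $n$. Lower semicontinuity gives the same bound for $f_\alpha$. ∎

By Example 1, part (a) contains the theorem of Kumar et al. and removes its restrictions on parity and spacing. By Example 3, part (b) shows that their conclusion can fail if the cone shrinks to a single direction.

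## 6 Kernel Machines with Infinite Cost at Every Depth

For deep networks, the following lemma takes the place of formula (2). It is proved in Appendix B.

**Lemma 5.** *Let $\alpha$ be bounded and suppose $\mathcal N_\infty(f_\alpha)<K$. There is a smooth function $V:\mathbb R^d\to\mathbb R$ such that, for all $x$,*
$$\|\nabla V(x)\|\le CK,\qquad\nabla^2V(x)\succeq S(x)I,\qquad\text{where } S(x)=\sum_i|\alpha_i|\,\omega(x-x_i).$$

A *curve of turn at most $\tau$* is a unit-speed curve $\gamma:[0,\infty)\to\mathbb R^d$ whose velocity has total variation at most $\tau$. Rays and half-parabolas have finite turn.

**Theorem 6 (Bounds at every depth).** *Let $X\subset\mathbb R^d$ be an infinite $\delta$-separated set.*

*(a) Every bounded $\alpha$ satisfies $\|\alpha\|_d\le C\,\mathcal N_\infty(f_\alpha)$.*

*(b) For every bounded $\alpha$, every curve $\gamma$ of turn at most $\tau$, and every $r\ge0$,*
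$$\sum_{i:\ \operatorname{dist}(x_i,\gamma)\le r}|\alpha_i|\le C(1+r)^{d+2}(1+\tau)\,\mathcal N_\infty(f_\alpha).$$
*So if $X$ lies within bounded distance of finitely many curves of finite turn, then $\mathcal N_L(f_\alpha)\asymp\|\alpha\|_1$ uniformly in $2\le L\le\infty$.*

*(c) There is $\alpha\in\ell_2$ with $\mathcal N_\infty(f_\alpha)=\infty$. Moreover, the functions of finite cost $\mathcal N_\infty$ form a meager subset of $\mathcal H$.*

**Proof.** For (a) and (b), we may assume $\alpha\ne0$ and $\mathcal N_\infty(f_\alpha)<K<\infty$. Take $V$ from Lemma 5.

(a) The Hessian of $V$ is positive definite, so $\nabla V$ is injective. Its image lies in a ball of radius $CK$. Changing variables gives
$$\|\alpha\|_d^d\int\omega^d\le\int S^d\le\int\det\nabla^2V=|\nabla V(\mathbb R^d)|\le CK^d.$$

(b) Put $P(s)=\nabla V(\gamma(s))$. Almost everywhere, $P'\cdot\gamma'=\gamma'^{\mathsf T}\nabla^2V(\gamma)\gamma'\ge S(\gamma)$. For every $s_1>0$, integration by parts gives
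$$\int_0^{s_1}S(\gamma(s))\,ds\le\big[P\cdot\gamma'\big]_0^{s_1}-\int_0^{s_1}P\cdot d\gamma'\le C(2+\tau)K.$$
If $\operatorname{dist}(x_i,\gamma)\le r$, the curve stays within distance $r+2$ of $x_i$ on some parameter interval of length one. Thus $\int_0^\infty\omega(\gamma(s)-x_i)\,ds\ge c(1+r)^{-d-2}$. Letting $s_1\to\infty$ proves the inequality. The stated equivalence follows from (3).

(c) Since $X$ is unbounded, it contains a sequence along which $\|x\|\to\infty$ and $x/\|x\|$ tends to a unit vector $e$. Along this sequence, $(x-y)/\|x-y\|\to e$ for each fixed $y$. So we can choose distinct $y_1,y_2,\ldots\in X$ such that the unit vector from $y_j$ to $y_{j+1}$ is within $2^{-j}$ of $e$. The polygonal path through these points has turn at most $2$. Give $y_j$ the coefficient $1/j$, give all other centers the coefficient $0$, and apply (b).

Convergence in $\mathcal H$ implies uniform convergence. Hence each set $\{f\in\mathcal H:\mathcal N_\infty(f)\le n\}$ is closed, as well as convex and symmetric. If one had an interior point, it would contain a ball about $0$, and $\mathcal N_\infty$ would be finite on all of $\mathcal H$. Each is therefore nowhere dense. ∎

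### 6.1 Optimality of the Exponent

One might expect the cone condition to give an $\ell_1$ bound for deep networks too. In fact, one more hidden layer brings the exponent all the way to $d$. The proof is in Appendix C.

**Theorem 7.** *Let $d\ge2$.*

*(a) For $X=\mathbb Z^d$ and $1\le p<d$, no inequality $\|\alpha\|_p\le C\,\mathcal R\mathrm{TV}^2(f_\alpha)$ holds for all $\alpha\in\ell_1$.*

*(b) Fix $\beta,\delta,\eta$ as in Definition 2, and let $1<p\le d$. There are a $(\beta,\delta,\eta)$-separated set $X$ and a sequence $\alpha\in\ell_p\setminus\bigcup_{p'<p}\ell_{p'}$ with $\mathcal N_3(f_\alpha)<\infty$.*

Taking $p=2$ in (b) and applying Theorem 4 gives a function in $\mathcal H$ that has infinite cost with one hidden layer and finite cost with two.

## 7 Conclusion

For uniformly separated centers, positive projection density is necessary and sufficient for non-summable coefficients to force infinite shallow cost. Depth can make such a machine representable, but it never removes the gap: every infinite separated set carries a Gaussian kernel machine of infinite cost at all depths. We have not characterized the sets on which the deep cost is comparable to $\|\alpha\|_1$. Theorem 6(b) gives a sufficient condition, and Theorem 7(b) shows that the answer differs from the shallow one.

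## References

- D. Dąbrowski. Favard length and quantitative rectifiability. arXiv:2408.03919, 2024.
- D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- A. Kumar, R. Parhi, and M. Belkin. A gap between the Gaussian RKHS and neural networks: An infinite-center asymptotic analysis. COLT, 2025. arXiv:2502.16331.
- P. Mattila. Orthogonal projections, Riesz capacities, and Minkowski content. *Indiana Univ. Math. J.* 39, 1990.
- J. Nakhleh and R. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
- F. Nazarov, Y. Peres, and A. Volberg. The power law for the Buffon needle probability of the four-corner Cantor set. *St. Petersburg Math. J.* 22, 2011.
- B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
- G. Ongie and R. Parhi. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.
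- G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. ICLR, 2020. arXiv:1910.01635.
- R. Parhi and R. Nowak. Banach space representer theorems for neural networks and ridge splines. *JMLR* 22, 2021.
- G. Pisier. Arithmetic characterizations of Sidon sets. *Bull. Amer. Math. Soc.* 8, 1983.
- A. Siahkamari, A. Gangrade, B. Kulis, and V. Saligrama. Piecewise linear regression via a difference of convex functions. ICML, 2020. arXiv:2007.02422.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

## Appendix A. Overlap of Narrow Bumps

This appendix proves Lemma 3.

Put $\rho=\varepsilon^{2/3}\le1$. If $|s|>\rho$, then $w(s/\varepsilon)\le\varepsilon^2/s^2\le2\varepsilon^2\rho^{-2}w(s)$. So the terms with $|\theta\cdot v_j|>\rho$ contribute at most $2A\varepsilon^{2/3}$. Since $w\le1$, it remains to bound $\sum_jb_j\,\sigma\{\theta\in\Theta:|\theta\cdot v_j|\le\rho\}$ by $CA\rho$.

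Let $\Omega=\{r\theta:\theta\in\Theta,\ 1\le r\le2\}$. Since $w$ decreases in $|s|$,
$$\sum_jb_j\,w(y\cdot v_j)\le A\qquad(y\in\Omega).\tag{7}$$
By polar coordinates, it suffices to show that
$$\sum_jb_j\,\big|\{y\in\Omega:|y\cdot v_j|\le2\rho\}\big|\le CA\rho.\tag{8}$$

Split the indices into $d$ classes according to a coordinate of $v_j$ with largest modulus. Consider the class of coordinate $l$, so that $\lambda_j:=|v_j\cdot e_l|\ge\delta/\sqrt d$. Fix a line $y(s)=y_0+se_l$ with $y_0\perp e_l$, and put
$$E_j=\{s:y(s)\in\Omega,\ |y(s)\cdot v_j|\le2\rho\}\subset[-2,2].$$
Then $|E_j|\le4\rho/\lambda_j$. Discard the indices with $E_j=\emptyset$. For each remaining index, choose $s_j\in E_j$ and let $I_j=[s_j-1/\lambda_j,\ s_j+1/\lambda_j]$.

Suppose a finite family $(I_j)_{j\in J}$ has a common point, and let $n\in J$ maximize $\lambda_j$. For each $j\in J$ we have $|s_n-s_j|\le2/\lambda_j$, and therefore $|y(s_n)\cdot v_j|\le2+2\rho\le4$. Applying (7) at $y(s_n)$ gives $\sum_{j\in J}b_j\le17A$.

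It follows that $\sum_jb_j\mathbf 1_{I_j}\le17A$ everywhere. All the $I_j$ lie in one interval of length $4+2\sqrt d/\delta$, so
$$\sum_jb_j|E_j|\le2\rho\sum_jb_j|I_j|\le34A\rho\,(4+2\sqrt d/\delta).$$
Integrate over $\|y_0\|\le2$ and sum over the $d$ classes. This proves (8). ∎

## Appendix B. From a Deep Network to a Convex Function

This appendix proves Lemma 5. Write $f=f_\alpha$.

**Step 1: a convex function controlling $f$.** Following Siahkamari et al. (2020), every $h\in\mathcal P_\infty$ is a difference $u-v$ of convex 1-Lipschitz functions. This is clear for $\mathcal P_1$. The property is preserved by negation, convex combinations and addition of constants. It is preserved by ReLU because $(u-v)_+=\max(u,v)-v$.

Thus $U_h=u+v-u(0)-v(0)$ is 2-Lipschitz and vanishes at $0$, and both $U_h\pm h$ are convex. Take approximants $Kh_m+A_m\to f$. By Arzelà–Ascoli, a subsequence of $KU_{h_m}$ converges to a $2K$-Lipschitz function $U$. Both $U\pm f$ are convex.

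**Step 2: recovering the coefficients.** We show that, for every unit vector $e$,
$$S\le C\,\omega*|\partial_e^2f|.\tag{9}$$
One of $\|x-x_i\|$ and $\|x_i-y\|$ is at least $\|x-y\|/2$. Together with the bound $\sum_i\omega(\cdot-x_i)\le C$, this gives
$$\sum_i\omega(x-x_i)\,\omega(x_i-y)\le C\,\omega(x-y).\tag{10}$$

Fix a real Schwartz function $\phi$ such that $\hat\phi$ is compactly supported and $\nabla^2\phi(0)=I$. A suitable negative multiple of the inverse Fourier transform of a nonnegative radial bump has these properties. Put $\phi_\varepsilon(x)=\varepsilon^2\phi(x/\varepsilon)$. Then
$$\partial_e^2\phi_\varepsilon(0)=1,\qquad|\partial_e^2\phi_\varepsilon(x)|\le C\varepsilon^{d+2}\omega(x)\quad\text{for }\|x\|\ge\delta.$$

Define $q$ by $\hat q=\hat\phi_\varepsilon/\hat g\in C_c^\infty$. Then $|q|\le C_\varepsilon\omega$ and $q*\partial_e^2f=\sum_j\alpha_j\,\partial_e^2\phi_\varepsilon(\cdot-x_j)$. Evaluating at $x_i$ gives
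$$|\alpha_i|\le C_\varepsilon(\omega*|\partial_e^2f|)(x_i)+C\varepsilon^{d+2}S(x_i).$$
Multiply by $\omega(x-x_i)$, sum over $i$, and apply (10) to both terms:
$$S(x)\le C'_\varepsilon(\omega*|\partial_e^2f|)(x)+C'\varepsilon^{d+2}S(x).$$
Here $C'$ does not depend on $\varepsilon$, and $S(x)$ is finite because $\alpha$ is bounded. Fixing $\varepsilon$ with $C'\varepsilon^{d+2}\le\frac12$ proves (9).

**Step 3: smoothing.** Write $\Delta_sF(x)=F(x+se)+F(x-se)-2F(x)$. Convexity of $U\pm f$ gives $\Delta_sU\ge|\Delta_sf|$. The function $(1+\|x\|)\omega(x)$ is integrable, and each derivative of $\omega$ is $O(\omega)$. So $\omega*U$ is well defined, smooth and $CK$-Lipschitz.

Convolve the inequality with $\omega$, divide by $s^2$, and let $s\to0$. Fatou's lemma and (9) give
$$\partial_e^2(\omega*U)\ge\omega*|\partial_e^2f|\ge S/C$$
for every unit vector $e$. Take $V=C\,\omega*U$. ∎

## Appendix C. Machines with Many Centers and Small Cost

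This appendix proves Theorem 7.

### C.1 One Hidden Layer on the Lattice

For $R\ge1$ and $n\in\mathbb Z^d$, put $\alpha_n=\chi(n/R)$. Then $\|\alpha\|_p\ge cR^{d/p}$, and $f_\alpha$ is a Schwartz function. Poisson summation gives
$$|r|^{d+1}\hat f_\alpha(r\theta)=\sum_{l\in\mathbb Z^d}u_{l,\theta}(r),\qquad u_{l,\theta}(r)=|r|^{d+1}\hat g(r\theta)\,R^d\,\hat\chi\big(R(r\theta-2\pi l)\big).$$
Each $u=u_{l,\theta}$ is supported in an interval of length at most $2/R$. Cauchy–Schwarz with the weight $1+t^2/R^2$, followed by Plancherel, gives
$$\|\hat u\|_1\le CR^{1/2}\big(\|u\|_2+R^{-1}\|u'\|_2\big)\le C\big(\|u\|_\infty+R^{-1}\|u'\|_\infty\big).$$

For $l=0$, the right side is at most $C/R$. For $l\ne0$, it is at most $Ce^{-c\|l\|^2}R^d$. In the latter case $u_{l,\theta}$ vanishes unless $\operatorname{dist}(2\pi l,\mathbb R\theta)\le1/R$, and these directions have measure at most $CR^{1-d}$.

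Summing in (2) gives $\mathcal R\mathrm{TV}^2(f_\alpha)\le CR$. Since $d/p>1$, letting $R\to\infty$ proves part (a). ∎

### C.2 Two Hidden Layers on a Cone-Separated Set

Constants here may also depend on $\beta$ and $\eta$. For each $m\ge1$, we first construct a $(\beta,\delta,\eta)$-separated set $Y_m$ of $m^d$ points with
$$\mathcal N_3\Big(\sum_{y\in Y_m}g(\cdot-y)\Big)\le Cm.\tag{11}$$

**The outer function.** Fix a basis $b_1,\dots,b_d$ with $\|b_j-\beta\|\le\eta/2$. Then $\eta/2\le\theta\cdot b_j\le2$ for all $\theta$ in the cap of Definition 2. Let $z(x)$ be the coordinate vector of $x$ in this basis, and put $G(z)=g(\sum_jz_jb_j)$.

Fix $\chi_0\in C_c^\infty((-1,1)^d)$ equal to $1$ near $0$, and define
$$G_\rho(u)=G(u)\chi_0(u/\rho),\qquad\Psi_\rho(u,v)=G_\rho(u)\chi_0(v)\qquad(u,v\in\mathbb R^d).$$
As $\rho\to\infty$, we have $G_\rho\to G$ and $\Psi_\rho\to G\otimes\chi_0$ in the Schwartz topology. We can therefore choose $\rho$ such that
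$$\mathcal N_2(g-G_\rho\circ z)\le m^{-d},\qquad\mathcal N_2(\Psi_\rho)<K_0,$$
where $K_0$ does not depend on $m$.

Passing to a subsequence of approximants, write $\Psi_\rho=K_0h+A$, where $h$ is a limit of members of $\mathcal P_2$ and $A$ is affine. Since $\Psi_\rho$ is bounded and $h$ is 1-Lipschitz, $\|\nabla A\|\le K_0$. So $\Psi_\rho$ is a pointwise limit of members of $2K_0\mathcal P_2$ on $\mathbb R^{2d}$.

**The centers.** Choose $D_1,\dots,D_d\ge4\rho+2$ successively so that $\eta D_j/2\ge\delta+2m\sum_{l<j}D_l$. Let
$$Y_m=\Big\{\sum_jn_jD_jb_j:\ n_j\in\{0,\dots,m-1\}\Big\}.$$
Considering the last coordinate in which two points differ shows that $Y_m$ is $(\beta,\delta,\eta)$-separated.

**The inner functions.** Define a path $(u_j,v_j):\mathbb R\to\mathbb R^2$ as follows. On each interval $[nD_j-\rho,\ nD_j+3\rho+2]$ with $0\le n<m$, it travels at unit speed around the rectangle
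$$(-\rho,0)\to(\rho,0)\to(\rho,1)\to(-\rho,1)\to(-\rho,0).$$
At all other times it rests at $(-\rho,0)$.

If $|s-nD_j|<\rho$ for such an $n$, the path is at $(s-nD_j,0)$. Otherwise $|u_j(s)|=\rho$ or $v_j(s)=1$, and either condition makes $\Psi_\rho$ vanish. Consequently,
$$\Psi_\rho\big((u_j(z_j(x)))_j,\ (v_j(z_j(x)))_j\big)=\sum_{y\in Y_m}G_\rho(z(x-y)).$$

Each $u_j$ and $v_j$ is piecewise linear and constant near $-\infty$, with at most $5m$ breakpoints and slope jumps of at most $2$. So all $2d$ inner functions lie in $Cm\mathcal P_2$. By positive homogeneity, composing them with a member of $2K_0\mathcal P_2$ gives a member of $Cm\mathcal P_3$. The last display therefore has $\mathcal N_3$-cost at most $Cm$. Replacing each of its $m^d$ terms by the full Gaussian adds at most $1$ in total. This proves (11).

**The infinite machine.** Let $X=\bigcup_{j\ge1}(Y_{2^j}+t_j\beta)$. Since $\theta\cdot\beta\ge\eta>0$ on the cap, this set is $(\beta,\delta,\eta)$-separated when $t_j$ grows fast enough. Give each center in the $j$th block the coefficient $j^{-2}2^{-jd/p}$. Then
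$$\sum_i|\alpha_i|^{p'}=\sum_jj^{-2p'}\,2^{jd(1-p'/p)},$$
which is finite for $p'=p$ and infinite for $p'<p$. Since $p\le d$, (11) and lower semicontinuity give
$$\mathcal N_3(f_\alpha)\le C\sum_jj^{-2}\,2^{j(1-d/p)}<\infty.$$
This proves part (b). ∎
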